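# Simultaneous Partitioning of Any Number of Networks: A Polynomial-Time Polylogarithmic Approximation of Every Network's Cut Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A common clustering of several networks should lose few edges in each of them. Suppose that $p$ undirected weighted networks on $n$ nodes have a partition that meets a separate budget on inter-cluster weight in each network and has conductance at least $\alpha_i$ in network $i$. We give a randomized polynomial-time algorithm whose partition exceeds each budget by a factor of at most $\rho=(\log n)^{O(1)}\log 2p$. Its clusters have conductance $\Omega(\alpha_i/\log n)$ in network $i$, provided that connections through nodes outside a cluster are allowed to count. Without this allowance, the problem is NP-hard to approximate within any polynomial factor.

The same algorithm gives $O(\rho)$-approximations, with no relaxation, for undirected min-max $s$–$t$ cut, multicut and weighted correlation clustering with any number of objectives. The published ratios for these problems grow linearly with $p$, or as $\sqrt n$ for node-wise objectives. The exponents in our ratio and running time are very large, so the result is theoretical.

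## Author Summary

When many networks describe the same genes, a clustering that suits their sum may still discard most of the edges of one of them. We prove that all the networks can be protected at once. If some partition is cheap in every network, then a partition that is cheap in every network, up to a polylogarithmic factor, can be found in polynomial time. Requirements such as separating given pairs of nodes are preserved, and a requirement of well-connected clusters is preserved in a relaxed form.

## Introduction

Narayanan, Vetta, Schadt and Zhu [1] extended the conductance framework of Kannan, Vempala and Vetta [2] to several networks on one node set. They sought clusters that are well connected in every network and have few edges between them. Their algorithm, JointCluster, makes cuts that are sparse in one network at a time, and such a cut can be expensive in the others. Their theorem therefore bounds the inter-cluster weight only in the *min graph*, which gives each pair of nodes its smallest weight over the networks. For edge-disjoint networks this graph is empty. To control the loss in all networks they added two heuristics, one that mixes the networks and one that prefers cuts sparse in many of them. A later paper proved hardness results for related single-cluster problems [3].

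We ask whether the aim of those heuristics can be achieved with a guarantee. The difficulty is present even for one cut between two given nodes. Minimizing the largest of $p$ cut costs is strongly NP-hard for $p=2$ [4]. For unbounded $p$ it cannot be approximated within $\log^{1-\gamma}p$, for any fixed $\gamma>0$, unless NP has quasi-polynomial algorithms [5].

The published upper bounds that we know of are far larger. Adding the networks gives the ratio $p$. For multilayer correlation clustering the ratio is $O(p\log n)$ [6]. When each objective counts the errors at one node, Charikar, Gupta and Schwartz obtained $O(\sqrt n)$, and showed that the natural linear and semidefinite relaxations have gap $\Omega(n)$ [7] (see also [8]). The closest positive results concern paths with several costs, where polylogarithmic ratios are known in quasi-polynomial time [9,10].

We obtain a polylogarithmic ratio for cuts and partitions, in polynomial time and for any number of networks. No relation among the weights or degrees of the networks is assumed.

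## Results

### A cost guarantee in every network

Many partitioning algorithms solve a linear program for a metric on the nodes and then form clusters of small diameter. Our main result (Methods, Theorem 1) extends this method to $p$ undirected networks with separate budgets. If some true partition satisfies the linear constraints and all the budgets, we find a feasible metric and a partition into clusters of diameter at most $1/2$. The partition exceeds each budget by a factor of at most $\rho=(\log n)^{O(1)}\log 2p$.

Theorem 2 applies this to simultaneous clustering. Its clusters are *well linked* [11] in every network: no cut of the whole network splits a cluster cheaply. This is weaker than conductance measured on the cluster's own edges, and Proposition 4 shows that some weakening is necessary unless P = NP.

### Min-max cuts and correlation clustering

Theorem 3 gives the following polynomial-time ratios on undirected graphs with arbitrary non-negative weights.

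| Problem | Earlier ratio | This work |
|---|---|---|
| Min-max $s$–$t$ cut, $p$ costs | $p$ | $(\log n)^{O(1)}\log 2p$ |
| Min-max multicut and correlation clustering, $p$ layers | $O(p\log n)$ [6] | $(\log n)^{O(1)}\log 2p$ |
| The same problems with one objective per node | $O(\sqrt n)$ [7] | $(\log n)^{O(1)}$ |

### Refining a cut by independent local choices

Cutting a distance function at a random threshold gives each network the right expected cost. However, a network whose edges are short and close together may be cut almost entirely, and among many networks some will be unlucky.

We replace the function by a nearby one, modelled on the average of its smallest and largest Lipschitz extensions [12]. Locally, the new function varies like a difference $d(v,h)-d(v,g)$ of distances to nearby nodes. In a true partition this difference vanishes unless $g$ and $h$ are separated, and when they are separated the budgets still hold. Each local piece of the cut can thus be given its own metric and its own copy of the budgets, as in lift-and-project methods [13].

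We refine the pieces recursively and independently. Each level increases the expected cost by a factor of only $1+O(1/\log n)$. Independence then gives concentration, as in the tree-structured rounding of [9].

### A convex objective keeps the program small

The recursion has depth about $\log n/\log\log n$, so we cannot write down all possible pieces in polynomial time. We generate them as needed. New constraints move the solution, and the new solution may need further pieces.

To make this process stop, we minimize a convex function whose curvature measures the changes that call for new pieces. Each such change produces only polylogarithmically many requests at the next level, and so the whole program has polynomial size. The construction also uses exponential shifts [14], a covering argument for linear functions [15], binary merging of blocks [16], and rounding inside the ellipsoid method [17].

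## Discussion

The number of networks affects the approximability of these cut costs only logarithmically, up to a factor polylogarithmic in $n$. In particular, the inter-cluster cost in [1] can be controlled in each network separately, once conductance is relaxed to linkedness.

We have not optimized exponents. The proof gives $\rho=O(\log^{269}n\,\log 2p)$, and the program may have $n^{500}$ or more variables. The algorithm is therefore not a practical replacement for JointCluster. Finding the right power of the logarithm and a fast algorithm are natural next problems. Our argument uses the symmetry of distances and does not cover directed networks.

## Methods

### Simultaneous clustering problem

Let $G_i=(V,a_i)$, $i=1,\dots,p$, be undirected graphs with non-negative rational weights on $n\ge2$ nodes. As in [1], $a(S,T)=\sum_{u\in S,v\in T}a(u,v)$ and $a(S)=a(S,V)$, and $X$ denotes the inter-cluster edges of a partition. Logarithms written $\log$ are to base two.

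A cluster $C$ has *conductance* at least $\alpha$ if
$$a(S,C\setminus S)\ge\alpha\min\{a(S),a(C\setminus S)\}\quad\text{for all }S\subseteq C.$$
It is *$\alpha$-linked* if
$$a(S,V\setminus S)\ge\alpha\min\{a(S\cap C),a(C\setminus S)\}\quad\text{for all }S\subseteq V.$$

Metrics may put distinct nodes at distance zero. The *metric of a partition* is 1 on $X$ and 0 elsewhere. For a metric $d$, write $a_i\cdot d=\sum_{\{u,v\}}a_i(u,v)d(u,v)$.

### Guarantees

**Theorem 1.** *The following holds with $\rho=O(\log^{269}n\,\log2p)$. Suppose we are given the graphs, budgets $\beta_i\ge0$, and a polytope $\mathcal K$ described by a rational linear system, possibly with auxiliary variables. A randomized algorithm, in expected polynomial time, does one of the following.*

- *It finds a metric $x\in\mathcal K$ with $x\le1$, and a partition such that $a_i(X)\le\rho\beta_i$ for all $i$ and $x(u,v)\le1/2$ within every cluster.*
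- *It correctly reports that no partition has its metric in $\mathcal K$ and $a_i(X)\le\beta_i$ for all $i$.*

**Theorem 2.** *Given $\{\alpha_i\}$ and $\{\varepsilon_i\}$, suppose some partition has conductance at least $\alpha_i$ in $G_i$ and $a_i(X)\le\frac{\varepsilon_i}2a_i(V)$ for all $i$. In expected polynomial time one can find a partition whose clusters are $\Omega(\alpha_i/\log n)$-linked in $G_i$, with $a_i(X)\le\rho\frac{\varepsilon_i}2a_i(V)$, for all $i$.*

**Theorem 3.** *Each of the following problems has an $O(\rho)$-approximation in expected polynomial time.*

*(a) Minimize $\max_ia_i(X)$ over partitions that separate given pairs of nodes.*

*(b) Given further non-negative weights $\bar a_i$, minimize $\max_i\,[a_i(X)+\bar a_i(\bar X)]$ over all partitions, where $\bar X$ is the set of pairs within clusters.*

**Proposition 4.** *Fix $c>0$ and let $p=2$. Unless P = NP, no polynomial-time algorithm finds, under the hypothesis of Theorem 2, a partition with conductance at least $\alpha_i/n^c$ and $a_i(X)\le n^c\frac{\varepsilon_i}2a_i(V)$ in both graphs.*

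Theorem 1 rests on a lemma about a single cut. Scale the budgets to 1, and call a partition *admissible* if $a_i(X)\le1$ for all $i$. Put $\ell=\lceil\log n\rceil$. We assume throughout that $n$ exceeds an absolute constant, since smaller instances can be solved by enumeration.

**Lemma 5.** *Let $x\le1$ be a metric with $a_i\cdot x\le1$ for all $i$, and let $A,B\subseteq V$ be non-empty sets at distance at least $\ell^{-2}$. A polynomial-time algorithm returns one of the following with probability at least $1/2$, and otherwise reports failure.*

- *A set $S$ with $A\subseteq S\subseteq V\setminus B$ and $a_i(S,V\setminus S)=O(\ell^{268}\log2p)$ for all $i$.*
- *A linear inequality that $x$ violates and the metric of every admissible partition satisfies. Its encoding length is polynomial in that of the graphs.*

The next two subsections describe this algorithm. Its parameters are
$$\eta=\ell^{-1},\quad k=\lceil\ell/\log\ell\rceil,\quad W=\ell^4,\quad t=\ell^{-5},\quad D=\ell^{14},\quad w=\ell^{-35},$$
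$$Q=\frac W{(1-\eta)w},\quad K=\ell^{40},\quad\delta=\ell^{-120},\quad\Gamma=\ell^{450},\quad N=n^{500}.$$
Note that $\ell^{39}\le Q\le2\ell^{39}$, that $k\eta\le1$, and that $n\le\ell^k\le2\ell n$.

### Building the program

**Tasks and constraints.** The algorithm grows a rooted tree of depth at most $k$, whose vertices we call *tasks*. Each task has a metric $d$ on $V$ and a number $m$. At the root these are fixed as $m=4W\ell^2$ and $d=mx$. Elsewhere they are variables.

Each task also has its own set $V\times\{1,\dots,N\}$ of *slots*. A slot is a copy of a node and has that node's distances. For a vector $\nu\ge0$ on slots, let $\mathcal M(\nu)$ be the convex set of probability vectors $\mu$ with $\sum_g(\mu(g)-K\nu(g))_+\le2/K$.

A child is created with two fixed vectors $\nu^+,\nu^-\ge0$ on its parent's slots. Its variables $(d',m')$ are tied to the parent's $(d,m)$ by
$$d'\text{ is a metric},\qquad d'\le Qd,\qquad d'\le m',\qquad a_i\cdot d'\le m'\ \text{ for all }i,\tag1$$
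$$m'\le Q\Big(K^2\sum_{g,h}\nu^+(g)\nu^-(h)d(g,h)+\frac{4m}K\Big),\tag2$$
$$d'(u,v)\ge\frac Q2\sum_g\big(\mu^+(g)-\mu^-(g)\big)\big(d(v,g)-d(u,g)\big).\tag3$$
Constraint (3) is imposed for all $u,v\in V$ and all $\mu^\pm\in\mathcal M(\nu^\pm)$. By linear programming duality, it can be written with polynomially many inequalities and auxiliary variables. Tasks and constraints are never removed.

**Records.** A task holds a changing set of *records*, at most one per node. We write $U$ for the set of nodes that currently have one. The record of $v$ has a fixed value $y(v)\in[-W,W]$, and occupies a slot of $v$ that was never used before. We denote that slot by $v$ as well.

A slot is *live* while its record exists, and *retired* once the record is deleted. A slot that is retired or has never been used is *dead*. The root has a permanent record for every node, with
$$y(v)=\max\{-W,\ W-2W\ell^2x(A,v)\}.$$

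**Objective.** A task of depth less than $k$ has variables $b_g^+,b_g^-\in[-2W,2W]$ for every slot $g$. Define
$$L_v^\pm=\ln\sum_ge^{b_g^\pm-d(v,g)},\qquad\pi_v^\pm(g)=e^{b_g^\pm-d(v,g)-L_v^\pm},\qquad z_v^\pm=\sqrt{\pi_v^\pm}.$$
Then $L_v^\pm\in[-2W,4W]$, and $z_v^\pm$ is a Euclidean unit vector. The *state* of the record of $v$ is $(z_v^+,z_v^-,L_v^+,L_v^-)$. States are compared in the Euclidean norm.

Let $H(L)=(L+2W)+(L+2W)^2/(12W)$. On $[-2W,4W]$ its slope lies in $[1,2]$. The *term* of the record is
$$\sum_\pm\Big[H(L_v^\pm)+16\big(\pm y(v)-b_v^\pm\big)_+\Big].$$
It is convex in $(b,d)$ and takes values in $[0,114W]$. A record at depth $j$ has *weight* $\Gamma^{-j}$. The objective is the weighted sum of the terms of all current records at depths less than $k$.

To *solve* the program, find a feasible point within $\Gamma^{-k}/N$ of the minimum. This takes time polynomial in the size of the program [18]. Then set $b_g^\pm=-2W$ on dead slots, and replace $b_v^\pm$ by $\min\{b_v^\pm,\pm y(v)\}$ on live slots. Neither change increases the objective.

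**Snapshots and lists.** A *snapshot* of a record stores its current state, replacing any earlier snapshot. The two stored unit vectors are also appended to the task's sequence of *centres*. Centres are never removed.

The sequence is split into consecutive blocks of decreasing sizes, according to the binary expansion of its length. Whenever a block of size $2^j$ forms, each centre $c$ in it receives a new *offset* $o_c=j\ell^{-2}+\xi_c$. The $\xi_c$ are fresh independent exponential variables of mean $\ell^{-4}$. Put
$$\operatorname{score}_c(z)=2\ln\max\{\langle c,z\rangle,\tfrac14\}+o_c .$$
If $\bar z^\pm$ are the vectors in the snapshot of $v$, then $\operatorname{list}^\pm(v)$ consists of the centres whose score at $\bar z^\pm$ is within $t$ of the largest.

**Children.** The *version* of a centre $c$ is $\lfloor\delta^{-1}\sum_{g\text{ retired}}c(g)^2\rfloor$. A child is named by two centres $c,c'$, a version of each, and a threshold $\theta\in\eta w\mathbb Z\cap[-W,W]$. It is created when it first needs a record. Its vectors $\nu^+,\nu^-$ are the coordinatewise squares of $c,c'$, set to zero on the slots already retired at that moment. Define
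$$G_{cc'}(v)=\tfrac12(L_v^+-L_v^-)+\ln\langle c,z_v^+\rangle-\ln\langle c',z_v^-\rangle,$$
$$\varphi'(v)=\frac Ww\big(G_{cc'}(v)-\theta\big),\ \text{ truncated to }[-W,W].\tag4$$

Records below the root obey one rule. For each record $v$ with a snapshot, each $(c,c')\in\operatorname{list}^+(v)\times\operatorname{list}^-(v)$ and each $\theta$, the child named by $c,c'$, their current versions and $\theta$ holds a record of $v$. Its value is (4) evaluated at the snapshot, and it is replaced when the snapshot is replaced. There are no other records.

**Main loop.** Start with the root alone and repeat the following round.

1. Solve the program. If it is infeasible, return the inequality in $x$ given by a basic Farkas certificate.
2. If every record at depth less than $k$ has a snapshot within $\delta$ of its state, leave the loop.
3. Otherwise take a snapshot of one offending record. Restore the rule from the top of the tree downward, by deleting and creating records.

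Report failure if the number of records and snapshots ever created reaches $N/2$.

### Rounding

After the loop, we compute a set $S\subseteq U$ recursively from the root. At depth $k$, let $S=\{v\in U:y(v)>0\}$.

At a smaller depth, choose $\tau$ uniformly in $[-(1-\eta)W,(1-\eta)W]$, and choose $\zeta_c^+,\zeta_c^-$ uniformly in $[0,t/4]$ for every centre $c$. All choices are independent. For each pair $(c,c')$ listed by some node, let $S_{cc'}$ be the set computed at the child that has the current versions and the threshold nearest to
$$\tau_{cc'}=\tau-\tfrac12\big(o_c+\zeta_c^+-o_{c'}-\zeta_{c'}^-\big).$$
Put
$$S=\{v\in U:\ \text{some }c\in\operatorname{list}^+(v)\text{ has }v\in S_{cc'}\text{ for all }c'\in\operatorname{list}^-(v)\}.$$
Return the root's set if it meets the requirements of Lemma 5, and report failure otherwise.

We have described states, scores and random choices as real numbers. Computing them to accuracy $n^{-C}$, for a large constant $C$, suffices. They enter the constraints only through $\nu^\pm$, and Claim 1 below holds for arbitrary $\nu^\pm\ge0$. The other estimates that involve computed values tolerate errors of size $\ell^{-O(1)}$.

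## Supporting Information

### Text S1. Algorithm analysis

We first prove claims about the program and the rounding, and then deduce the theorems.

#### Claims about the program

**Claim 1.** *If $x$ is replaced by the metric $x^*$ of an admissible partition, the constraints are feasible.*

*Proof.* We give every task the metric $d=mx^*$. For a child, set
$$m'=Qm\min\Big\{1,\ K^2\sum_{g,h}\nu^+(g)\nu^-(h)x^*(g,h)+\frac4K\Big\}.$$
Then (1) and (2) hold. In a partition metric,
$$x^*(v,g)-x^*(u,g)-x^*(v,h)+x^*(u,h)\le2x^*(u,v)x^*(g,h),$$
because the left side is at most 2 and vanishes if either factor on the right does. So the right side of (3) is at most
$$Qm\,x^*(u,v)\sum_{g,h}\mu^+(g)\mu^-(h)x^*(g,h).$$
Removing mass at most $2/K$ from $\mu^\pm$ leaves a vector bounded by $K\nu^\pm$. Hence the last sum is at most the minimum in the definition of $m'$, which proves (3). ∎

The inequality returned in step 1 is therefore valid for all admissible partitions. Its encoding length does not depend on $x$, which occurs only on the right-hand side of the linear system.

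The next claim is a known property of exponential shifts [14].

**Claim 2.** *Add independent exponential variables of mean $r$ to finitely many fixed reals. The probability that more than $j$ of the sums lie within $u$ of the largest is at most $(u/r)^j$.*

*Proof.* Condition on which $j$ sums are largest and on the values of the others, and let $s$ be the largest of those others. The top $j$ sums are then independent. By memorylessness, each is at most $s+u$ with probability at most $u/r$. The event requires this of all $j$. ∎

**Claim 3.** *With probability $1-o(1)$, the following hold throughout the loop. The list of each snapshot vector $\bar z$ has at most $D$ members and changes at most $\log N$ times. Each member $c$ satisfies $\langle c,\bar z\rangle\ge1-O(1/\ell)$.*

*Proof.* With probability $1-o(1)$, every $\xi_c$ is at most $\ell^{-2}/2$. Then all offsets are $O(1/\ell)$. The vector $\bar z$ is itself a centre, and its own score at $\bar z$ is its offset. This gives the bound on inner products.

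It also shows that no centre in a smaller block than that of $\bar z$ is listed. The list thus depends only on the block of $\bar z$ and the earlier blocks. These change only when the block of $\bar z$ at least doubles in size, which happens at most $\log N$ times.

Now fix a block at the moment it forms, and put $\gamma=t/8$. Given a unit vector $z$, start from $z'=0$. While some centre $c$ of the block has $|\langle c,z-z'\rangle|>\gamma$, add $\pm\gamma c$ to $z'$, with the sign of that inner product. Each step lowers $\|z-z'\|^2$ by more than $\gamma^2$. The final $z'$ therefore lies in a set of at most $(2N+1)^{1/\gamma^2}=e^{O(\ell^{11})}$ vectors, and this set does not depend on the block's new offsets.

Scores at $z$ and $z'$ differ by at most $8\gamma=t$. A centre within $t$ of the block's best score at $z$ is thus within $3t$ of its best score at $z'$. By Claim 2, the probability that some $z'$ has more than $\ell^{12}$ such centres is at most $e^{O(\ell^{11})}(3/\ell)^{\ell^{12}}$. Take a union bound over all blocks. A list draws on $O(\ell)$ blocks, so it has at most $D$ members. ∎

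We assume from now on that the conclusions of Claim 3 hold.

**Claim 4.** *Fewer than $N/2$ records and snapshots are created.*

*Proof.* Consider the run up to any moment. Let $\Omega\ge n$ be the total weight of the records created. Let $\Omega'$ be the total weight of the snapshots, where a snapshot has the weight of its record.

Let $\Psi_r$ be the objective in round $r$, and let $\omega_r$ be the solution found. Define
$$P_r=\Psi_r(\omega_r)+114W\cdot(\text{weight of the records deleted before round }r).$$
Then $0\le P_r\le114W\Omega$. For $r<s$, the restriction of $\omega_s$ is feasible in round $r$. Since all terms lie in $[0,114W]$,
$$\Psi_r(\omega_s)-\Psi_r(\omega_r)\le P_s-P_r.$$

Take a record present in round $r$ and one sign. Let $(z,L)$ and $(z',L')$ be its values at $\omega_r$ and $\omega_s$. At the midpoint of these two solutions, its value of $L$ is
$$\frac{L+L'}2+\ln\langle z,z'\rangle\le\frac{L+L'}2-\frac12\|z-z'\|^2 .$$
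So at the midpoint, $H$ is at most
$$\frac{H(L)+H(L')}2-\frac{(L-L')^2}{48W}-\frac12\|z-z'\|^2 .$$
The remaining parts of the objective are convex. The midpoint is feasible in round $r$, and $\omega_r$ is nearly optimal. Summing over the records in $\Psi_r$ gives
$$\sum\text{weight}\cdot\|\text{state}_r-\text{state}_s\|^2\le48W\Big(\frac{P_s-P_r}2+\frac1N\Big).\tag5$$

Sum (5) over all dyadic intervals $[r,s]$ of rounds. For each of the $O(\ell)$ lengths the differences telescope, so the total is $O(\ell W^2\Omega)$.

Between consecutive snapshots of a record, its state moves by more than $\delta$. That period splits into $O(\ell)$ dyadic intervals, and on one of them the state moves by at least $\delta/O(\ell)$. Different periods of the same record give different intervals. Counting first snapshots as well, we obtain
$$\Omega'\le\Omega+O(\ell^3W^2\delta^{-2})\,\Omega=O(\ell^{251})\,\Omega .$$

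During the life of one snapshot, its lists change $O(\ell)$ times and give at most $D^2$ pairs at a time. Each pair passes through $O(1/\delta)$ versions, and there are $O(\ell^{40})$ thresholds. So the snapshot causes $O(\ell^{189})$ records to be created at the next depth. Therefore
$$\Omega\le n+O(\ell^{189})\,\Omega'/\Gamma\le n+\Omega/2 .$$
Thus $\Omega\le2n$. Every weight is at least $\Gamma^{-k}\ge(2\ell n)^{-450}$, so there are at most $n^{452}$ records and snapshots. ∎

**Claim 5.** *Consider any round, any task of depth less than $k$, and either sign. If $f:U\to\mathbb R$ is 1-Lipschitz for $d$ and $f\le\pm y$, then $b_v^\pm\ge f(v)-4\ell^2$ for all $v\in U$. Moreover, for each $v\in U$, the vector $\pi_v^\pm$ has mass at most $e^{-\ell^3}$ on dead slots.*

*Proof.* Omit the sign. Put $q_v=f(v)-b_v$ and $Z_s=\{v\in U:q_v\ge s\}$.

Suppose $q_g\ge1$. Raising $b_g$ by 1 is feasible, and it lowers $16(\pm y(g)-b_g)_+$ by 16. It raises each $H(L_v)$ by at most $2(e-1)\pi_v(g)\le4\pi_v(g)$. The optimization error is less than the weight of one record, so $\sum_{v\in U}\pi_v(g)\ge3$.

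For $v,g\in U$ we also have
$$\pi_v(g)\le e^{b_g-d(v,g)-b_v}\le e^{q_v-q_g}.$$
Hence, for $s\ge1$,
$$3|Z_s|\le\sum_{v\in U}\pi_v(Z_s)\le|Z_{s-3\ell}|+n^2e^{-3\ell}.$$
This gives $|Z_{s-3\ell}|\ge2|Z_s|$. If $Z_{4\ell^2}$ were non-empty, then $\ell+1$ applications would produce more than $n$ nodes. This proves the first statement.

Taking $f=-W$ gives $L_v\ge b_v\ge-W-4\ell^2$. The dead slots therefore carry mass at most $nNe^{-W+4\ell^2}\le e^{-\ell^3}$. ∎

Now suppose the loop has ended at step 2. Each task with records has a function $\varphi$ on $U$. At the root $\varphi=y$, and at a child it is (4) evaluated at the parent's final states.

**Claim 6.** *Every task with records satisfies the following.*

*(a) The function $\varphi$ is $(1-\eta)$-Lipschitz for $d$, and $|y-\varphi|\le1$.*

*(b) The set $U$ has $d$-diameter at most $\ell^{43}$.*

*(c) $m\le\ell^{163}$.*

*(d) If the depth is less than $k$, then $|L_v^\pm\mp\varphi(v)|\le5\ell^2$ for all $v\in U$.*

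*Proof.* The root satisfies (a)–(c). Assume that a task of depth less than $k$ satisfies them. We prove (d) for this task, and (a)–(c) for each child with records.

*Part (d).* Claim 5 with $f=\pm\varphi-1$ gives $L_v^\pm\ge\pm\varphi(v)-4\ell^2-1$. For a live slot $g$, part (a) gives
$$b_g^\pm-d(v,g)\le\pm\varphi(v)+1-\eta\,d(v,g).$$
Live slots carry at least half of $\pi_v^\pm$, so $L_v^\pm\le\pm\varphi(v)+1+\ln2n$. This proves (d).

The same inequalities give $\pi_v^\pm(g)\le e^{4\ell^2+2-\eta d(v,g)}$ on live slots. Thus all but $o(1)$ of the mass of $\pi_v^\pm$ lies within distance $5\ell^3$ of $v$.

*Part (b).* Let $u,v$ have records in a child with centres $c,c'$. By Claim 3 and the stopping condition, $z_u^+$ and $z_v^+$ are within $o(1)$ of $c$. Likewise $z_u^-$ and $z_v^-$ are within $o(1)$ of $c'$. Some slot therefore lies within $5\ell^3$ of both $u$ and $v$. By (1), $d'(u,v)\le10\ell^3Q\le\ell^{43}$.

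*Part (a).* The inner products in (4) exceed $1/2$, both at the state and at the snapshot. So the two evaluations of (4) differ by $O(\delta W/w)\le1$.

For the Lipschitz bound, write $G_{cc'}=\frac12(J^+-J^-)$, where
$$J^+(v)=2\ln\sum_gc(g)\,e^{(b_g^+-d(v,g))/2}$$
and $J^-$ is defined in the same way from $c'$ and $b^-$. As a function of the vector $(-d(v,g))_g$, the quantity $J^+$ is convex. Its gradient is the probability vector
$$\mu_v(g)=c(g)z_v^+(g)/\langle c,z_v^+\rangle .$$
We have $\mu_v(g)\le2c(g)z_v^+(g)\le Kc(g)^2+z_v^+(g)^2/K$. By Claim 5 and Cauchy–Schwarz, $\mu_v$ has mass at most $2e^{-\ell^3/2}\le1/K$ on retired slots. Hence $\mu_v\in\mathcal M(\nu^+)$, and the same holds for $\mu_u$.

By convexity, $J^+(u)-J^+(v)$ lies between the values of $\sum_g\mu(g)(d(v,g)-d(u,g))$ at $\mu=\mu_v$ and at $\mu=\mu_u$. It therefore equals this sum for some $\mu^+\in\mathcal M(\nu^+)$. The same argument applies to $J^-$. Constraint (3) now gives
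$$|G_{cc'}(u)-G_{cc'}(v)|\le d'(u,v)/Q.$$
Since $W/(wQ)=1-\eta$, part (a) follows.

*Part (c).* The child has records, so its versions are still current. Each of $\nu^\pm$ therefore has mass less than $\delta$ on retired slots. Slots that have never been used were dead when the centres were stored, so by Claim 5 they carry mass at most $\delta$ as well.

Live slots are within $\ell^{43}$ of one another, and all distances are at most $m$. The sum in (2) is thus at most $\ell^{43}+4\delta m$. As $K^2\delta=1/K$,
$$m'\le QK^2\ell^{43}+8Qm/K\le18\ell^{162}\le\ell^{163}.\qquad∎$$

#### Claims about the rounding

At a task of depth less than $k$ visited by the rounding, define
$$R_c^\pm(v)=L_v^\pm+\operatorname{score}_c(z_v^\pm)+\zeta_c^\pm,\qquad R^\pm=\max_cR_c^\pm,$$
$$\Delta_{cc'}=\tfrac12(R_c^+-R_{c'}^-)-\tau,\qquad\Delta=\tfrac12(R^+-R^-)-\tau .$$
All these functions are 1-Lipschitz for $d$, because $L_v^\pm$ and the functions $J^\pm$ above are.

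Call $R^\pm(v)-R_c^\pm(v)$ the *gap* of $c$ at $v$, for the given sign. A centre with gap at most $t/2$ belongs to $\operatorname{list}^\pm(v)$. Indeed, scores at the state and at the snapshot differ by at most $8\delta$, and $t/2+t/4+16\delta\le t$.

Put $\tilde w=(1+\eta)w$.

**Claim 7.** *At each visited task, $S$ contains every node with $\varphi=W$ and no node with $\varphi=-W$.*

*Proof.* At depth $k$ this follows from Claim 6(a). We proceed upward.

If $v$ lists the pair $(c,c')$, then $\Delta_{cc'}(v)=G_{cc'}(v)-\tau_{cc'}$. The child's threshold is within $\eta w$ of $\tau_{cc'}$. By induction,
$$\Delta_{cc'}(v)\ge\tilde w\ \Rightarrow\ v\in S_{cc'},\qquad\Delta_{cc'}(v)\le-\tilde w\ \Rightarrow\ v\notin S_{cc'}.\tag6$$
The centres attaining $R^+(v)$ and $R^-(v)$ are listed. So the definition of $S$ gives
$$\Delta(v)\ge\tilde w\ \Rightarrow\ v\in S,\qquad\Delta(v)\le-\tilde w\ \Rightarrow\ v\notin S.\tag7$$
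By Claim 6(d), $|\Delta+\tau-\varphi|\le5\ell^2+1$. Since $|\tau|\le W-\ell^3$, the claim follows. ∎

In particular, the root's set contains $A$ and avoids $B$.

To bound its cost, we give each visited task a set $E$ of pairs of its nodes. The root receives all pairs. At a depth less than $k$, a pair $e\in E$ is *charged* if $d(e)>\eta w$. Otherwise it is *passed* to the visited child for $(c,c')$ whenever both of its endpoints satisfy these two conditions:

- the centre $c$ (with sign $+$) and the centre $c'$ (with sign $-$) have gap at most $6w$;
- $|\Delta_{cc'}|\le(1+2\eta)w$.

Since $6w\le t/2$, both endpoints then have records in that child.

**Claim 8.** *An uncharged pair of $E$ that $S$ separates is passed to a child whose set separates it. Each uncharged pair is passed to at most $D^2$ children, and to at most $(1+7\eta)/Q$ children in expectation.*

*Proof.* Let $u\in S$ and $v\notin S$, with $d(u,v)\le\eta w$. Let $c$ witness that $u\in S$. Applying (6) with the centre attaining $R^-(u)$ gives
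$$\tfrac12\big(R_c^+(u)-R^-(u)\big)-\tau>-\tilde w.\tag8$$
By (7), $\Delta(v)<\tilde w$, and so $\Delta(u)<\tilde w+\eta w$. Subtracting (8) shows that the gap of $c$ at $u$ is less than $4\tilde w+2\eta w\le5w$. Its gap at $v$ is then at most $6w$, so $c\in\operatorname{list}^+(v)$.

As $v\notin S$, some $c'\in\operatorname{list}^-(v)$ has $v\notin S_{cc'}$. By (6), $\Delta_{cc'}(v)<\tilde w$. Inequality (8) holds at $v$ up to an error of $\eta w$. Subtracting again shows that $c'$ has gap at most $5w$ at $v$, and hence at most $6w$ at $u$.

Thus $c'\in\operatorname{list}^-(u)$, which gives $u\in S_{cc'}$ and $\Delta_{cc'}(u)>-\tilde w$. Both endpoints now satisfy $|\Delta_{cc'}|\le\tilde w+\eta w$. So the pair is passed to this child, and $S_{cc'}$ separates it.

The bound $D^2$ follows from Claim 3. For the expectation, fix one endpoint and one sign. Two listed centres have values $R_c^\pm$ within $6w$ of each other with probability at most $48w/t$. So the expected number of centres with gap at most $6w$ is at most $1+48D^2w/t\le1+\eta$. The two signs and $\tau$ are independent. The expected number of receiving children is therefore at most
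$$(1+\eta)^2\,\frac{(1+2\eta)w}{(1-\eta)W}=\frac{(1+\eta)^2(1+2\eta)}{(1-\eta)^2Q}\le\frac{1+7\eta}Q.\qquad∎$$

#### Proof of Lemma 5

The loop takes polynomial time, and by Claim 4 it does not report failure. Claim 1 covers the case of an infeasible program. It remains to bound the cost of the rounded set.

By Claim 8, the expected number of pairs that reach depth $k$ is at most $n^2((1+7\eta)/Q)^k=o(1)$. If none does, then every pair separated at the root is charged at some task.

Fix a graph $i$. For a visited task, let $Y$ be the total $a_i$-weight charged in its subtree, counted with multiplicity, and put
$$\Phi=\frac1{\eta w}\sum_{e\in E}a_i(e)d(e).$$
By (1) and Claim 6(c), $\Phi\le\ell^{199}$.

Let $Z$ be the weight charged at this task plus the sum of $\Phi$ over its visited children. Condition on the choices made at its ancestors. Claim 8 and $d'\le Qd$ give
$$\mathbb E Z\le(1+7\eta)\Phi,\qquad0\le Z\le D^2Q\,\Phi\le\ell^{267}.$$

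Put $\lambda=e^{-9}\ell^{-268}$ and $\lambda_j=(1+9\eta)^{k-j}\lambda$, so that $\lambda\le\lambda_j\le\ell^{-268}$. We show that at depth $j$, conditionally on the ancestors' choices,
$$\mathbb E\,e^{\lambda Y}\le e^{\lambda_j\Phi}.$$
At depth $k$ this holds because $Y=0$. At a smaller depth, the children's subtrees are independent once the task has made its own choices. Also $\lambda_{j+1}Z\le\eta$, and $e^s\le1+(1+\eta)s$ for $0\le s\le\eta$. By induction,
$$\mathbb E\,e^{\lambda Y}\le\mathbb E\,e^{\lambda_{j+1}Z}\le1+(1+\eta)(1+7\eta)\lambda_{j+1}\Phi\le e^{\lambda_j\Phi}.$$

At the root, Markov's inequality gives
$$Y\le e^9\Phi+\lambda^{-1}\ln(8p)=O(\ell^{268}\log2p)$$
with probability at least $1-1/(8p)$. A union bound over the $p$ graphs completes the proof. ∎

#### Proof of Theorem 1

Discard graphs with no edges. Replace a zero budget by the graph's smallest positive weight divided by $2\rho$, so that a cost within $\rho$ times this budget must be zero. Then scale all budgets to 1.

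Let $x\in\mathcal K$ be a metric with $x\le1$ and $a_i\cdot x\le1$ for all $i$. Give each node $g$ an independent exponential shift $\xi_g$ of mean $1/(20\ell)$. Assign each node $v$ to the $g$ that maximizes $\xi_g-x(v,g)$. With probability $1-o(1)$ all shifts are at most $1/4$, and then all cells have diameter at most $1/2$.

Call $v$ *interior* if its best value exceeds its second best by more than $2\ell^{-2}$. By Claim 2, each node is interior with probability at least $1-40/\ell$. Interior nodes of different cells are at distance at least $\ell^{-2}$.

Colour the cells independently and uniformly with two colours, and let $A,B$ be the interior nodes of each colour. A pair at distance more than $1/2$ has one node in $A$ and one in $B$ with probability at least $1/4$. With high probability, $10\ell$ independent trials split all such pairs. Resample until they do.

Apply Lemma 5 to each trial in which $A$ and $B$ are non-empty, repeating after any failure. If every call returns a set, take the common refinement of these cuts. Its clusters have diameter at most $1/2$, and its cost is $O(\ell^{269}\log2p)$ in every graph. Otherwise we obtain an inequality that separates $x$ from all admissible partition metrics.

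Let $\mathcal P$ be the intersection of $\mathcal K$ with the convex hull of those metrics. The ellipsoid method finds a point of a rational polytope, or proves it empty, with polynomially many calls to a separation oracle [18]. Run it on $\mathcal P$. At each query point, first check the explicit linear conditions on $x$, and then run the procedure above. Stop as soon as a partition is found. If none is ever found, every query was separated from $\mathcal P$, and the method proves that $\mathcal P$ is empty. ∎

#### Proof of Theorem 2

We use the flow–cut theorem [19]. If every cut of an undirected graph on at most $n$ nodes has capacity at least $\alpha$ times the demand crossing it, then the demands can be routed with congestion $O(\log n)/\alpha$.

Define $\mathcal K$ as follows, with $0\le x\le 1$. For each $i$ with $\alpha_i>0$ and each node $u$, there is a probability vector $q_u^i$ on $V$, and $\|q_u^i-q_v^i\|_1\le2x(u,v)$ for all $u,v$. The demands $a_i(\{u\})\,q_u^i(v)$ from $u$ to $v$ must be routable in $G_i$ with congestion $\kappa\log n/\alpha_i$, where $\kappa$ is a large constant. These conditions form a linear system of polynomial size.

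For the promised partition, let $q_u^i$ be proportional to the $G_i$-degrees on the cluster $C$ of $u$, or uniform on $C$ if these degrees all vanish. The demand across a cut $(S,C\setminus S)$ is at most $2\min\{a_i(S),a_i(C\setminus S)\}$. So each cluster routes its own demands within the required congestion, and the partition's metric lies in $\mathcal K$.

Apply Theorem 1 with $\beta_i=\frac{\varepsilon_i}2a_i(V)$. Let $C$ be an output cluster and let $S\subseteq V$. The numbers $q_u^i(S)$, for $u\in C$, differ from one another by at most $1/2$. So they are all at most $3/4$ or all at least $1/4$.

In the first case, demand at least $a_i(S\cap C)/4$ leaves $S$. In the second, demand at least $a_i(C\setminus S)/4$ enters $S$. This demand is routed across the cut, so $C$ is $\alpha_i/(4\kappa\log n)$-linked in $G_i$. ∎

#### Proof of Theorem 3

Try $\beta=0$, and then successive doublings from the smallest positive weight up to twice the total weight. Keep the best output. One of these values satisfies $\mathrm{OPT}\le\beta\le2\,\mathrm{OPT}$, and we use it as every budget.

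For (a), let $\mathcal K$ require $x=1$ on the given pairs. Clusters of diameter at most $1/2$ separate them. For an $s$–$t$ cut, return the cluster of $s$.

For (b), let $\mathcal K$ require $\bar a_i\cdot(1-x)\le\beta$ for all $i$. Pairs within clusters have $1-x\ge1/2$, so $\bar a_i(\bar X)\le2\beta$. Each objective is then at most $(\rho+2)\beta$.

Node-wise objectives are the case $p=n$ in which graph $i$ consists of the edges at node $i$. ∎

#### Proof of Proposition 4

Given a connected graph and disjoint non-empty node sets $Z_1,Z_2$, it is NP-complete to decide whether they lie in disjoint connected subgraphs [20]. Any solution extends to a partition into two connected parts.

Choose $z_j\in Z_j$ and add a new node $z_j'$ to $Z_j$. Let $n$ be the resulting number of nodes, and put $T=2^n$. Let $G_1$ be the given graph with unit weights, together with the two edges $z_jz_j'$ of weight $T$. Let $G_2$ be complete, with weight $T$ within each $Z_j$ and weight 1 elsewhere.

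Suppose a solution exists, and take its two parts as clusters. In either graph, a cut of a cluster either crosses an edge of weight $T$, or has weight at least 1 and a side of total degree at most $n^2$. So the hypothesis of Theorem 2 holds with $\alpha_i=n^{-2}$ and $\varepsilon_i=n^2/T$.

Conversely, for large $n$, a partition with the stated guarantees cuts no edge of weight $T$ in $G_2$. Each $Z_j$ therefore lies in one cluster. The two clusters are different, since otherwise $\{z_1,z_1'\}$ would give a cut of conductance at most $n/T$ in $G_1$. Both are connected in $G_1$, so they yield a solution. The cut weights and this last conclusion can be checked in polynomial time, so the algorithm would decide the NP-complete problem. ∎
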